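\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[ruled,norelsize,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\argmin{\mathop{\rm argmin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PG}{\mathbb{P}^{\rm G}}
\newcommand{\EG}{\mathbb{E}^{\rm G}}
\newcommand{\tu}{\tilde{\bm u}}
\newcommand{\hu}{\hat{\bm u}}
\newcommand{\bu}{\bar{\bm u}}
\newcommand{\one}{{\bf 1}}
\newcommand{\jj}{{\rm j}}

\begin{document}
\title{An Asymptotically Exact Worst-Case Constraint Margin for Closed-Loop Differential Privacy in Distributed Model Predictive Control of Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
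\maketitle

\begin{abstract}
Distributed model predictive control (DMPC) enforces global constraints by exchanging messages at every time instant, so an eavesdropper accumulates information for as long as the loop runs. We ask how much these constraints must be tightened if all messages of $T$ instants are to be $\epsilon$-differentially private with respect to an arbitrary change of one subsystem, including its whole disturbance sequence. We consider $M$ linear subsystems under a robust design with strictly feasible warm starts, where the loads that each subsystem can plan have total squared norm at most $E$. We first construct a causal noise mechanism with pure $\epsilon$-differential privacy. For energy-bounded inputs that depend on the past only through the sums of the messages, these sums are within total variation distance $O(M^{-1/2})$ of those produced by Gaussian noise, for any number of rounds. We then obtain a DMPC strategy that, with probability tending to one, is recursively feasible and matches on average, up to a lower-order term, the optimal cost under constraints tightened by $(1+o(1))\sqrt{2ME\ln T}/\mu(\epsilon)$. Here $\mu(\epsilon)$ is the root of a scalar equation, $M,T\to\infty$ with $T\le e^{M}$, and the design constants are fixed. Finally, for $\ln M\ll T\ll M/\ln M$ and every fixed $\epsilon>0$, we prove that no interactive strategy without shared secrets has a smaller leading constant in the worst case.
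\end{abstract}

\section{Introduction}
Distributed model predictive control (DMPC) lets many subsystems share a limited resource without handing their models to a central unit. When the coupling is a global constraint, the subsystems repeatedly negotiate their planned loads, and the constraint is tightened to absorb disturbances and inexact solutions~\cite{Richards2007,Wang2017}. Tightening leaves capacity unused, which makes its size a natural measure of the cost of any imperfection in the negotiation.

The negotiation also exposes the subsystems to eavesdropping. Zhang, Wang, Song, and Li~\cite{Zhang2024} showed this for the dual-gradient method and proposed a DMPC scheme based on differential privacy (DP). Their guarantee covers the iterations within one time instant, and it compares constraint functions that agree near the optimum. Feasibility is checked by computing the total load exactly, outside the DP accounting, and the closed-loop suboptimality is bounded by an unspecified constant. This leaves open what it costs to protect a subsystem throughout the operation of the closed loop, while new private disturbances keep arriving.

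Other results address parts of this question. The cost of DP has been studied for control without hard constraints~\cite{WangHuang2017,Yazdani2023}, and for static problems with coupled constraints and a trusted coordinator~\cite{Hsu2016,Han2017}. For signals of bounded energy the usual tool is Gaussian noise~\cite{LeNy2014,Feldman2021}, which gives only approximate $(\epsilon,\delta_0)$-DP. For pure DP without a trusted party, the mechanisms PrivUnit~\cite{Bhowmick2018} and PrivUnitG~\cite{Asi2022} have optimal and asymptotically optimal variance among unbiased noninteractive protocols. They need the whole input vector in advance. FutureRand~\cite{Ohrimenko2022} works online, for sparse ternary sequences that do not react to its output. Conversions from approximate to pure local privacy~\cite{Bun2018,Chen2026} do not aim at sharp constants. In a control loop the signal to be protected is unknown in advance and depends on the noise that has already been injected.

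In this paper, we identify the margin needed for closed-loop privacy as
\begin{equation}\label{equ:hstar}
h^{*}:=\frac{\sqrt{2ME\ln T}}{\mu}.
\end{equation}
Here $M$ is the number of subsystems, $T$ is the number of time instants, and $E$ bounds the load energy of one subsystem. The constant $\mu=\mu(\epsilon)$ is the unique root of
\begin{equation}\label{equ:mu}
\mu=(e^{\epsilon}-1)\,\EE(G-\mu)_{+},\qquad G\sim\mathcal N(0,1).
\end{equation}
For example, $\mu(1)\approx0.40$. The result has three parts. First, we make the PrivUnitG construction causal and prove that it withstands feedback. In any energy-bounded loop closed through the sums of the messages, these sums are asymptotically indistinguishable from sums with Gaussian noise, although the privacy is pure (Theorems~\ref{Th:gauss} and~\ref{Th:privacy}). Second, for robust DMPC designs with strictly feasible warm starts, we attain the margin $(1+o(1))h^{*}$ with high probability and a lower-order residual cost (Theorem~\ref{Th:mpc} and Corollary~\ref{Cor:upper}). One budget $\epsilon$ covers all iterations, all feasibility checks, and all $T\le e^M$ instants. Third, when $\ln M=o(T)$ and $T\ln T=o(M)$, we exhibit problems on which every private strategy with a smaller leading constant fails with probability tending to one (Theorem~\ref{Th:lower}). Like the order bounds of~\cite{Duchi2019,Joseph2019}, this converse allows arbitrary interaction.

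Section~\ref{sec:problem} states the problem. Section~\ref{sec:DP} develops the noise mechanism, and Section~\ref{sec:MPC} builds the DMPC strategy on it. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

{\bf Notations:} We write $\Z_a^b=\{a,\dots,b\}$, $(x)_+=\max\{x,0\}$, $\|x\|_Q^2=x^\top Qx$, and $\jj=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean, $\one$ is a vector of ones, and ${\bf e}_t$ is a coordinate vector. The standard normal density on $\R^n$ is $\varphi_n$, with $\varphi=\varphi_1$, and $\Phi$ is the distribution function of $G$. Total variation distance is denoted by $d_{\rm TV}$. The positive constants $C$ and $c$ depend only on $\epsilon$ and may change between lines.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
\subsection{Problem Description}
For $i\in\Z_1^M$ and $t\in\Z_0^{T-1}$, subsystem $i$ evolves as
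\begin{equation}
x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t).
\end{equation}
The disturbance sequences are fixed but are not known in advance. Besides local constraints, there are $p$ global constraints
\begin{equation}\label{equ:global}
\sum_{i=1}^M\big(\varPsi_{x_i}x_i(t)+\varPsi_{u_i}u_i(t)\big)\le b_0 .
\end{equation}

A \emph{plan} $\tu_i$ is an input sequence over a prediction horizon $N$. Its cost $J_i(x_i,\tu_i)$ is the usual quadratic one, with stage weights $Q_i,R_i>0$ and terminal weight $P_i>0$. The plans that meet the local and terminal constraints form a compact convex set $\tilde{\mathcal U}_i(x_i)$. The affine map $f_i(x_i,\tu_i)\in\R^D$, $D:=Np$, stacks the $N$ predicted values of $\varPsi_{x_i}x_i+\varPsi_{u_i}u_i$. For a \emph{margin} $h\ge0$, the DMPC problem is
\begin{equation}\label{equ:DMPC}
\begin{aligned}
\mathcal P_h:\quad &V_h(x):=\min_{\{\tu_i\in\tilde{\mathcal U}_i(x_i)\}}\ \sum_{i=1}^M J_i(x_i,\tu_i)\\
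&\ \mathrm{s.t.}\quad\sum_{i=1}^M f_i(x_i,\tu_i)\le b-h\one ,
\end{aligned}
\end{equation}
with $V_h=\infty$ if it is infeasible. The public vector $b$ has blocks $b_0,\dots,b_{N-1}$. Thus $\mathcal P_0$ is the problem that would be solved without privacy, and its feasible plans satisfy~\eqref{equ:global}.

\begin{assumption}\label{assump:design}
There are public constants $\bar J,\kappa>0$ such that:
1) $J_i(x_i,\cdot)$ varies by at most $\bar J$ on $\tilde{\mathcal U}_i(x_i)$.
2) As long as it applies plans from $\tilde{\mathcal U}_i$, subsystem $i$ can compute a warm start $\hu_i(t)\in\tilde{\mathcal U}_i(x_i(t))$, $t\in\Z_0^T$, from its own states and previous plan.
3) The inequality
\begin{equation}\label{equ:warm}
\sum_{i=1}^M f_i(x_i(t),\hu_i(t))\le b-\kappa M\one
\end{equation}
holds at $t=0$. It also holds at $t\in\Z_1^{T-1}$ whenever the plans applied at $t-1$ were feasible for $\mathcal P_0$.
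\end{assumption}

\begin{assumption}\label{assump:energy}
There is a public constant $E>0$ such that, for every $i$ and every trajectory generated by plans from $\tilde{\mathcal U}_i$,
\begin{equation}
\sum_{t=0}^{T-1}\ \max_{\tu_i\in\tilde{\mathcal U}_i(x_i(t))}\|f_i(x_i(t),\tu_i)\|^2\le E .
\end{equation}
\end{assumption}

\begin{remark}\label{remark:design}
Given a strictly feasible initial warm start, Assumption~\ref{assump:design} holds for the standard robust designs~\cite{Chisci2001,Richards2007} with strict tightening. Let $K_i$ be the terminal gain, $\bar A_i=A_i+B_iK_i$, and $\tilde u_i(N|t)=K_i\tilde x_i(N|t)$. These designs make the plan $\hat u_i(\ell|t+1)=\tilde u_i(\ell+1|t)+K_i\bar A_i^{\ell}w_i(t)$ locally admissible. It satisfies~\eqref{equ:warm} if
\[
b_{\ell+1}+\sum_{i=1}^M(\varPsi_{x_i}+\varPsi_{u_i}K_i)\bar A_i^\ell w_i\le b_\ell-\kappa M\one
\]
for $\ell\in\Z_0^{N-1}$ and all admissible $(w_1,\dots,w_M)$, where $b_N$ bounds the total load on the terminal sets. With bounded constraint sets and the Riccati terminal weight, this plan also satisfies
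\begin{equation}\label{equ:descent}
\begin{aligned}
&J_i(x_i(t+1),\hu_i(t+1))-J_i(x_i(t),\tu_i(t))\\
&\qquad\le-\|x_i(t)\|_{Q_i}^2-\|u_i(t)\|_{R_i}^2+L\|w_i(t)\|
\end{aligned}
\end{equation}
for a Lipschitz constant $L$.

Bounded constraint sets give Assumption~\ref{assump:energy} with $E$ proportional to $T$. For intermittent loads, $E$ can be much smaller. If a subsystem starts empty and its load only serves requests $w_i(t)\ge0$ that are due within $N$ steps, its energy is at most $N^2\sum_t w_i(t)^2$.
\end{remark}

\begin{definition}\label{de:accurate}
A run of the closed loop is \emph{$(h,\eta)$-accurate} if the applied plans $\tu_i(t)$ are feasible for $\mathcal P_0$ at every $t\in\Z_0^{T-1}$ and
\begin{equation}\label{equ:accurate}
\frac1T\sum_{t=0}^{T-1}\Big(\sum_{i=1}^MJ_i(x_i(t),\tu_i(t))-V_h(x(t))\Big)\le\eta .
\end{equation}
\end{definition}

Up to the residual $\eta$, such a run plans as well as an exact centralized solver that sees the same states and has $h$ fewer units of capacity.

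\subsection{On Differential Privacy}
A \emph{strategy} uses any finite number of communication rounds, with messages in standard Borel spaces. A subsystem generates its messages and plans from its own data, its own independent randomness, public randomness, and earlier messages. There are no shared secrets. The eavesdropper's observation $\mathcal O$ consists of the public randomness and all messages of all $T$ instants. The network is strongly connected and messages are relayed, so we treat them as broadcast.

The \emph{data} of a subsystem are its model, cost, constraints, initial state, and entire disturbance sequence. Two problems are \emph{adjacent} if they differ only in the data of one subsystem, by any amount.

\begin{definition}[cf.~\cite{Dwork2006,Huang2015}]\label{de:DP}
A strategy is \emph{$\epsilon$-differentially private} if $\PP[\mathcal O\in\mathcal S]\le e^\epsilon\,\PP'[\mathcal O\in\mathcal S]$ for every measurable $\mathcal S$, whenever $\PP$ and $\PP'$ are the laws under adjacent problems.
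\end{definition}

Privacy is required whether or not the problems satisfy Assumptions~\ref{assump:design} and~\ref{assump:energy}. Those assumptions are used only for accuracy.

\section{Differentially-Private Aggregation under Feedback}\label{sec:DP}
\subsection{Algorithm Description}
In round $k$, subsystem $i$ holds a scalar $q_i^k$, and the network needs $\sum_iq_i^k$. The mechanism below keeps the likelihood ratio between a subsystem's messages and white noise in a fixed interval, however long it runs.

The right side of~\eqref{equ:mu} is positive, continuous, and decreasing in $\mu$, so there is exactly one root and it is positive. Define
\begin{equation}
F(y):=c_0\big(1+(e^\epsilon-1)1_{\{y>\mu\}}\big),
\end{equation}
where $c_0\le1$ is chosen so that $\EE F(G)=1$. Let $Y$ have density $F\varphi$.

\begin{lemma}\label{Le:mu}
1) $Y$ has mean $\mu$ and variance $1$.
2) If $\tilde F\varphi_n$ is a probability density and $\operatorname{ess\,sup}\tilde F\le e^\epsilon\operatorname{ess\,inf}\tilde F$, then its mean has norm at most $\mu$.
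\end{lemma}
\begin{proof}
Since $\EE(G-\mu)_+=\varphi(\mu)-\mu(1-\Phi(\mu))$, equation~\eqref{equ:mu} says that $c_0(e^\epsilon-1)\varphi(\mu)=\mu$. Also, $\int_\mu^\infty y\varphi\,dy=\varphi(\mu)$ and $\int_\mu^\infty(y^2-1)\varphi\,dy=\mu\varphi(\mu)$. Hence $\EE Y=\mu$ and $\EE Y^2-1=\mu^2$.

For a unit vector $v$, the integral $\int(v^\top y-\mu)\tilde F\varphi_n\,dy$ is at most $\operatorname{ess\,inf}\tilde F$ times
\[
e^\epsilon\EE(G-\mu)_+-\EE(\mu-G)_+=(e^\epsilon-1)\EE(G-\mu)_+-\mu .
\]
This is zero by~\eqref{equ:mu}, which proves the second statement.
\end{proof}

Thus the weight that moves the mean as far as privacy allows leaves the variance unchanged. For $X\in\R$ and $0\le V<1$, let
\begin{equation}\label{equ:H}
\begin{aligned}
H(X,V)&:=\EE F(X+\sqrt{1-V}\,G)\\
&=c_0\Big(1+(e^\epsilon-1)\Phi\Big(\frac{X-\mu}{\sqrt{1-V}}\Big)\Big).
\end{aligned}
\end{equation}
Then $H(0,0)=1$ and $c_0\le H\le c_0e^\epsilon$. Moreover, $\EE H(X+qG,V+q^2)=H(X,V)$ when $V+q^2<1$, so~\eqref{equ:kernel} below is a probability density. Each subsystem runs its own copy of Algorithm~\ref{algo:noise}.

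\begin{algorithm}[!t]
\small
\caption{Causal Noise Mechanism}\label{algo:noise}
\textit{Parameter:} $\theta\in(0,1)$. \textit{Initialization:} $X=V=0$\;
\For{each incoming scalar $q$}{
If $V+q^2>\theta^2$, replace $q$ by $0$\;
Draw and broadcast a message $z$ with density
\begin{equation}\label{equ:kernel}
\varphi(z)\,H(X+qz,V+q^2)/H(X,V);
\end{equation}
Set $X\leftarrow X+qz$ and $V\leftarrow V+q^2$\;
}
\end{algorithm}

Let $q_i,z_i\in\R^n$ collect the first $n$ inputs, after any replacement, and the first $n$ messages of subsystem $i$. Suppose each input is a function of that subsystem's data and of messages from earlier rounds. The ratios in~\eqref{equ:kernel} telescope, and the joint density of all messages is
\begin{equation}\label{equ:joint}
\prod_{i=1}^Mp_{q_i}(z_i),\qquad p_q(z):=H(q^\top z,\|q\|^2)\,\varphi_n(z).
\end{equation}

\begin{remark}
The two-level weight $F$ is that of PrivUnitG~\cite{Asi2022}, and~\eqref{equ:kernel} is the corresponding Doob transform. The energy counter $V$ plays the role of an individual privacy filter~\cite{Feldman2021}. Rejection sampling from $\varphi$ produces $z$ in at most $e^\epsilon$ trials on average.
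\end{remark}

\subsection{Accuracy Analysis}
Let $s^k:=\sum_iz_i^k$. In this subsection, each $q_i^k$ is an arbitrary measurable function of $s^1,\dots,s^{k-1}$, with $\sum_k(q_i^k)^2\le\theta^2$ along every sequence of sums. Define $\xi^k$ by
\begin{equation}\label{equ:ideal}
s^k=\mu\sum_{i=1}^Mq_i^k+\sqrt M\,\xi^k .
\end{equation}
Let $\PP$ be the law of $(s^k)_{k\ge1}$ under Algorithm~\ref{algo:noise}. Let $\PG$ be its law when the $\xi^k$ are independent standard normal variables. Thus $\PG$ describes the same loop when every subsystem sends $\mu q_i^k$ plus standard Gaussian noise.

\begin{theorem}\label{Th:gauss}
For every loop of this kind, with finitely or infinitely many rounds, and every event $\mathcal A$ determined by the sums,
\begin{align}
d_{\rm TV}(\PP,\PG)&\le C(1-\theta^2)^{-2}M^{-1/2},\label{equ:TV}\\
\PP[\mathcal A]&\le C(1-\theta^2)^{-1/2}\big(\PG[\mathcal A]+e^{-cM^{1/3}}\big).\label{equ:transfer}
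\end{align}
\end{theorem}

The messages are not conditionally unbiased, and the number of rounds is unrestricted, so we do not compare the two loops round by round. We use an exact formula for the likelihood ratio instead. Define the entire function
\begin{equation}
\psi(\omega):=e^{-\omega^2/2}\,\EE e^{\omega(Y-\mu)} .
\end{equation}
Taking absolute values inside the expectation gives, for real $x$ and $y$,
\begin{equation}\label{equ:psi1}
|\psi(x+\jj y)|\le e^{y^2/2}\psi(x).
\end{equation}

\begin{lemma}\label{Le:ratio}
Fix $s=(s^1,\dots,s^n)$, and let $q_i,\xi\in\R^n$ be the vectors that it determines. The density ratio of $\PP$ to $\PG$ at $s$ is
\begin{equation}\label{equ:ratio}
\mathcal R_n=\EE_y\prod_{i=1}^M\psi(a_i+\jj\tilde a_i),
\end{equation}
where $a_i:=q_i^\top\xi/\sqrt M$, $\tilde a_i:=q_i^\top y/\sqrt M$, and $y\sim\mathcal N(0,I_n)$.
\end{lemma}
\begin{proof}
The vectors $q_i$ are constant on the set $\{\sum_iz_i=s\}$. By~\eqref{equ:joint}, the density of $\PP$ at $s$ is therefore the convolution $(p_{q_1}*\dots*p_{q_M})(s)$, with the $q_i$ frozen at their values for this $s$. The density of $\PG$ at $s$ is $M^{-n/2}\varphi_n(\xi)$. Hence $\mathcal R_n=\bar p(\xi)/\varphi_n(\xi)$, where $\bar p$ is the continuous density of $\sum_i(z_i-\mu q_i)/\sqrt M$ for independent $z_i\sim p_{q_i}$.

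For standard normal $z$ and an independent $G$, the variable $Y_0=q^\top z+\sqrt{1-\|q\|^2}\,G$ is standard normal. Given $Y_0$, the law of $z$ is $\mathcal N(qY_0,I_n-qq^\top)$. Weighting by $F(Y_0)$ gives $z$ the density $p_q$ and gives $Y_0$ the law of $Y$. It follows that, for $\omega\in\mathbb C^n$,
\begin{equation}\label{equ:mgf}
\int e^{\omega^\top v}\bar p(v)\,dv=e^{\omega^\top\omega/2}\prod_{i=1}^M\psi\Big(\frac{q_i^\top\omega}{\sqrt M}\Big).
\end{equation}
Put $\omega=\xi+\jj y$. Since $\sum_i\tilde a_i^2\le\theta^2\|y\|^2$, the right side is integrable in $y$ by~\eqref{equ:psi1}. Fourier inversion of $v\mapsto e^{\xi^\top v}\bar p(v)$ at $v=\xi$ yields
\[
e^{\|\xi\|^2}\bar p(\xi)=\frac{e^{\|\xi\|^2/2}}{(2\pi)^n}\int e^{-\|y\|^2/2}\prod_{i=1}^M\psi(a_i+\jj\tilde a_i)\,dy ,
\]
which is~\eqref{equ:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:gauss}]
It suffices to treat $n$ rounds with constants independent of $n$, since every event can be approximated under $\PP+\PG$ by events involving finitely many rounds. Put $\Xi_n:=\sum_i|a_i|^3$.

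\emph{Step 1: bounds on the ratio.} Lemma~\ref{Le:mu} gives $\psi(0)=1$ and $\psi'(0)=\psi''(0)=0$. For real $x$, we have $\psi(x)=e^{-\mu x}\EE F(x+G)\le e^{\epsilon+\mu|x|}$. Using Taylor's theorem near the origin, and this bound or~\eqref{equ:psi1} away from it, we obtain
\begin{align*}
\psi(x)&\le e^{C|x|^3}&&(x\in\R),\\
|\psi(x+\jj y)-1|&\le C(|x|^3+|y|^3)e^{y^2/2}&&(|x|\le1,\ y\in\R).
\end{align*}
The product in~\eqref{equ:ratio} therefore has modulus at most $e^{C\Xi_n+\|\tilde a\|^2/2}$. If $\Xi_n\le1$, telescoping shows that it differs from $1$ by at most $C(\Xi_n+\sum_i|\tilde a_i|^3)e^{\|\tilde a\|^2/2}$.

The vector $\tilde a\in\R^M$ is centered Gaussian. Its covariance $\Gamma$ has $\Gamma_{ii}\le\theta^2/M$, so $\operatorname{tr}\Gamma\le\theta^2$ and
\[
\EE_ye^{\|\tilde a\|^2/2}=\det(I_M-\Gamma)^{-1/2}\le(1-\theta^2)^{-1/2}.
\]
Under the normalized weight $e^{\|\tilde a\|^2/2}$, it is centered Gaussian with covariance $\Gamma(I_M-\Gamma)^{-1}\preceq\Gamma/(1-\theta^2)$. Consequently,
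\begin{align}
\mathcal R_n&\le(1-\theta^2)^{-1/2}e^{C\Xi_n},\label{equ:R1}\\
|\mathcal R_n-1|&\le C(1-\theta^2)^{-2}(\Xi_n+M^{-1/2})\ \text{ if }\Xi_n\le1.\label{equ:R2}
\end{align}

\emph{Step 2: the size of $\Xi$ under $\PG$.} The sums $W_i^l:=\sum_{k\le l}q_i^k\xi^k$ have predictable coefficients of total energy at most $1$. The maximal inequality for the exponential martingale gives $\PG[\max_l|W_i^l|\ge v]\le2e^{-v^2/2}$. Let $\Xi^*:=\max_{l\le n}\Xi_l$, so that $\Xi^*\le M^{-3/2}\sum_i\max_l|W_i^l|^3$. By Minkowski's inequality,
\begin{equation}\label{equ:Xi}
\big(\EG(\Xi^*)^r\big)^{1/r}\le Cr^{3/2}M^{-1/2},\qquad r\ge1 .
\end{equation}
No independence between subsystems is used here. Now
\[
\EG(1-\mathcal R_n)_+\le\PG[\Xi_n>1]+\EG\big[|\mathcal R_n-1|1_{\{\Xi_n\le1\}}\big].
\]
The left side is $d_{\rm TV}(\PP,\PG)$, so~\eqref{equ:R2} and~\eqref{equ:Xi} with $r=1$ prove~\eqref{equ:TV}. Markov's inequality with $r$ a small multiple of $M^{1/3}$ also gives
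\begin{equation}\label{equ:Xitail}
\PG[\Xi^*>1]\le Ce^{-cM^{1/3}},
\end{equation}
where small $M$ is covered by enlarging $C$.

\emph{Step 3: the size of $\Xi$ under $\PP$.} By~\eqref{equ:R1}, inequality~\eqref{equ:transfer} follows once we show
\begin{equation}\label{equ:Xireal}
\PP[\Xi_n>1]\le C(1-\theta^2)^{-1/2}e^{-cM^{1/3}}.
\end{equation}
Split each round into $r$ subrounds with inputs $q_i^k/\sqrt r$. Regard $r^{-1/2}$ times the sum of the $r$ submessages as the original message. This operation preserves white noise, $q_i^\top z_i$, and $\|q_i\|$. By~\eqref{equ:joint}, it preserves the law of the original messages. It also preserves the final value of $\Xi$. Steps 1 and 2 apply to the refined loop with the same constants.

Let $\tau$ be the first subround with $\Xi_\tau>1$. Apply~\eqref{equ:R1} on each event $\{\tau=l,\ \Xi_l\le2\}$ and sum over $l$. This gives
\[
\PP[\tau\le nr,\ \Xi_\tau\le2]\le C(1-\theta^2)^{-1/2}\,\PG[\Xi^*>1].
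\]
One subround changes each $a_i$ by at most $r^{-1/2}(Z+\mu)$, where $Z$ is the largest absolute value of a submessage. By~\eqref{equ:joint}, the law of the submessages is at most $e^{M\epsilon}$ times the standard normal law. Hence $r^{-1/2}Z\to0$ in probability as $r\to\infty$ with $M$ and $n$ fixed, and so $\PP[\tau\le nr,\ \Xi_\tau>2]\to0$. Together with~\eqref{equ:Xitail}, this proves~\eqref{equ:Xireal}.
\end{proof}

\subsection{Privacy Analysis}
\begin{theorem}\label{Th:privacy}
Suppose each input of a subsystem is a function of its own data and of messages from earlier rounds. Then the sequence of all messages of Algorithm~\ref{algo:noise} is $\epsilon$-differentially private, for finitely or infinitely many rounds.
\end{theorem}
\begin{proof}
Fix the messages of the first $n$ rounds. Changing the data of subsystem $i$ changes only the factor $H(q_i^\top z_i,\|q_i\|^2)$ in~\eqref{equ:joint}. This factor lies in $[c_0,c_0e^\epsilon]$, so the density changes by a factor of at most $e^\epsilon$. The monotone class theorem extends the resulting inequality to infinite sequences.
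\end{proof}

\begin{remark}
For signals of unit energy, the equivalent Gaussian noise has standard deviation $1/(\theta\mu)$ per subsystem. At $\epsilon=1$ this approaches $2.5$ as $\theta\to1$. Actual Gaussian noise, exactly calibrated~\cite{Balle2018} to the same adjacency, needs a standard deviation of about $7.5$ to give only $(1,10^{-5})$-DP.
\end{remark}

\section{Implementation of Privacy-Preserving DMPC}\label{sec:MPC}
\subsection{Algorithm Implementation}
Given $\theta,\beta\in(0,1)$, set
\begin{equation}\label{equ:param}
\sigma:=\frac{\sqrt{ME}}{\theta\mu},\quad h:=\sigma\sqrt{2\ln\frac{3DT}{\beta}},\quad\Lambda:=\frac{\bar J}{\kappa}.
\end{equation}
Choose any number of iterations
\begin{equation}\label{equ:kbar}
\bar k\ge\max\Big\{\frac{(M\sqrt E+\|b\|_\infty+h)^2}{\sigma^2},\ \ln\frac{3T}{\beta}\Big\},
\end{equation}
and the step size $\gamma:=1/(2\bar k\sigma)$.

Algorithm~\ref{algo:DMPC} averages best responses to a no-regret dual iteration, as in private dual decomposition~\cite{Hsu2016}. The dual iteration is the exponential weights method~\cite{Cesa2006}. Since $f_i$ is affine, the messages already sent provide an estimate of the load of the averaged plan. Checking feasibility therefore needs no further communication. The plan is then moved toward the warm start in proportion to the estimated violation, which is a graded version of the fallback step in~\cite{Zhang2024}.

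\begin{algorithm}[!t]
\small
\caption{DMPC with Closed-Loop Privacy}\label{algo:DMPC}
Each subsystem starts one copy of Algorithm~\ref{algo:noise} and never resets it\;
\For{$t\in\Z_0^{T-1}$, each subsystem $i$ in parallel}{
Measure $x_i(t)$, compute $\hu_i(t)$, and set $S^0=0\in\R^D$\;
\For{$k=1,\dots,\bar k$}{
$\lambda_j^k=\Lambda e^{\gamma S_j^{k-1}}\big/\big(1+\sum_{l=1}^De^{\gamma S_l^{k-1}}\big)$, $j\in\Z_1^D$\;
Let $\tu_i^k$ minimize $J_i(x_i(t),\cdot)+(\lambda^k)^\top f_i(x_i(t),\cdot)$ over $\tilde{\mathcal U}_i(x_i(t))$\;
Feed the $D$ entries of $\theta f_i(x_i(t),\tu_i^k)/\sqrt{\bar kE}$ to Algorithm~\ref{algo:noise}, and let $s^k\in\R^D$ be the sum of all subsystems' messages\;
$\hat g^k=\sigma\sqrt{\bar k/M}\,s^k-b+h\one$, and $S^k=S^{k-1}+\hat g^k$\;
}
$\bu_i=\frac1{\bar k}\sum_k\tu_i^k$, $v=(\max_jS_j^{\bar k}/\bar k)_+$, and $\alpha=\min\{1,v/(\kappa M)\}$\;
Set $\tu_i(t)=(1-\alpha)\bu_i+\alpha\hu_i(t)$ and apply its first input\;
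}
\end{algorithm}

If Assumption~\ref{assump:design} fails and a subsystem cannot carry out a local step, it feeds zeros to Algorithm~\ref{algo:noise} from then on. The messages are thus defined for all data.

\subsection{Feasibility and Stability}
\begin{theorem}\label{Th:mpc}
Algorithm~\ref{algo:DMPC} is $\epsilon$-differentially private. Suppose Assumptions~\ref{assump:design} and~\ref{assump:energy} hold, and let
\begin{equation}\label{equ:eta}
\eta:=\Lambda\sigma\Big(5\ln(4D)+\sqrt{2\ln(3/\beta)/T}\Big).
\end{equation}
Then the local constraints always hold. Except with probability at most $C(1-\theta^2)^{-1/2}(\beta+e^{-cM^{1/3}})$, the following also hold:
1) The applied plans are feasible for $\mathcal P_0$ at all $t\in\Z_0^{T-1}$.
2) The run is $(h,\eta)$-accurate.
3) If, in addition, $h\le\kappa M$ and~\eqref{equ:descent} holds, then
\begin{equation}\label{equ:stability}
\begin{aligned}
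&\sum_{t=0}^{T-1}\sum_{i=1}^M\big(\|x_i(t)\|_{Q_i}^2+\|u_i(t)\|_{R_i}^2\big)\\
&\le\sum_{i=1}^MJ_i(x_i(0),\hu_i(0))+L\sum_{t=0}^{T-1}\sum_{i=1}^M\|w_i(t)\|+T\eta .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
The states, plans, and mechanism inputs of a subsystem are functions of its own data and of earlier sums. Privacy therefore follows from Theorem~\ref{Th:privacy}. The applied plans lie in $\tilde{\mathcal U}_i(x_i(t))$ by convexity. By Assumption~\ref{assump:energy}, the inputs of each subsystem have total energy at most $\theta^2$. No input is replaced, and Theorem~\ref{Th:gauss} applies to the whole closed loop.

At instant $t$, write $J(\tu):=\sum_iJ_i(x_i(t),\tu_i)$ and $g(\tu):=\sum_if_i(x_i(t),\tu_i)-b+h\one$. Group the variables defined by~\eqref{equ:ideal} into vectors $\xi_t^k\in\R^D$. Then
\begin{equation}\label{equ:ghat}
\hat g^k=g(\tu^k)+\sigma\sqrt{\bar k}\,\xi_t^k,\qquad S^{\bar k}/\bar k=g(\bu)+\sigma\zeta_t,
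\end{equation}
where $\zeta_t:=\bar k^{-1/2}\sum_k\xi_t^k$. Put $\omega_t:=\bar k^{-1/2}\sum_k(\lambda^k)^\top\xi_t^k$, and consider the three events
\begin{align}
&-\sigma\zeta_t\le h\one\quad\text{for all }t,\label{equ:ev1}\\
&\textstyle\bar k^{-1}\sum_k\|\xi_t^k\|_\infty^2\le4\ln(4D)\quad\text{for all }t,\label{equ:ev2}\\
&\textstyle\sum_t\omega_t\le\Lambda\sqrt{2T\ln(3/\beta)}.\label{equ:ev3}
\end{align}
Under $\PG$, each of them fails with probability at most $\beta/3$. For~\eqref{equ:ev1}, this is a union bound over $DT$ standard normal variables. For~\eqref{equ:ev2}, we have $\EG e^{\|\xi_t^k\|_\infty^2/4}\le\sqrt2D$, so a given $t$ fails with probability at most $(\sqrt2/4)^{\bar k}\le e^{-\bar k}$. For~\eqref{equ:ev3}, the multipliers are predictable and $\|\lambda^k\|\le\Lambda$, so $\sum_t\omega_t$ is sub-Gaussian with variance proxy $T\Lambda^2$. All three events are determined by the sums. By~\eqref{equ:transfer}, they hold under $\PP$ with the stated probability, and we assume them from now on.

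A locally admissible plan is feasible for $\mathcal P_0$ exactly when $g\le h\one$. By~\eqref{equ:ghat} and~\eqref{equ:ev1}, $g(\bu)\le(v+h)\one$. If $t=0$, or if the previous plans were feasible, then~\eqref{equ:warm} gives $g(\hu(t))\le(h-\kappa M)\one$. Hence
\[
g(\tu(t))\le\big(h+(1-\alpha)v-\alpha\kappa M\big)\one\le h\one ,
\]
and the first statement follows by induction.

For the second statement, let $U_k:=\ln(1+\sum_je^{\gamma S_j^k})$. Hoeffding's lemma gives
\[
U_k-U_{k-1}\le\frac\gamma\Lambda(\lambda^k)^\top\hat g^k+\frac{\gamma^2}2\|\hat g^k\|_\infty^2 .
\]
We have $U_0\le\ln(4D)$ and $U_{\bar k}\ge\gamma\bar kv$. By~\eqref{equ:kbar}, $\|g(\tu^k)\|_\infty\le\sigma\sqrt{\bar k}$. With~\eqref{equ:ev2}, this gives $\sum_k\|\hat g^k\|_\infty^2\le10\bar k^2\sigma^2\ln(4D)$. Summing over $k$, we obtain
\begin{equation}\label{equ:regret}
\Lambda v\le\frac1{\bar k}\sum_{k=1}^{\bar k}(\lambda^k)^\top g(\tu^k)+\sigma\omega_t+5\Lambda\sigma\ln(4D).
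\end{equation}
Weak duality gives $(\lambda^k)^\top g(\tu^k)\le V_h(x(t))-J(\tu^k)$. Convexity and Assumption~\ref{assump:design} give
\[
J(\tu(t))\le J(\bu)+\alpha M\bar J\le\frac1{\bar k}\sum_{k=1}^{\bar k}J(\tu^k)+\Lambda v .
\]
Combining these inequalities with~\eqref{equ:regret} yields
\[
J(\tu(t))\le V_h(x(t))+\sigma\omega_t+5\Lambda\sigma\ln(4D).
\]
Averaging over $t$ and using~\eqref{equ:ev3} proves~\eqref{equ:accurate}.

For the third statement, let $\hat J_t:=\sum_iJ_i(x_i(t),\hu_i(t))\ge0$. Since $h\le\kappa M$, the warm starts are feasible for $\mathcal P_h$, and $V_h(x(t))\le\hat J_t$ for $t<T$. By the second statement, the costs of the applied plans add up to at most $\sum_{t<T}\hat J_t+T\eta$. Summing~\eqref{equ:descent} over $i$ and $t$ and telescoping gives~\eqref{equ:stability}.
\end{proof}

Inequality~\eqref{equ:stability} is a practical stability bound in the time-averaged sense. Privacy adds $\eta/M$ to the bound on the average stage cost of a subsystem.

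\begin{corollary}\label{Cor:upper}
Suppose Assumptions~\ref{assump:design} and~\ref{assump:energy} hold with $D$ and $\bar J/\kappa$ fixed. Fix $\epsilon$, and let $M,T\to\infty$ with $T\le e^M$. With $\beta=1-\theta^2=1/\ln T$, Algorithm~\ref{algo:DMPC} is $(h,\eta)$-accurate with probability tending to one, where
\[
h=(1+o(1))h^*,\qquad\eta=O(h^*/\sqrt{\ln T}).
\]
\end{corollary}
\begin{proof}
Substitute in~\eqref{equ:param} and~\eqref{equ:eta}. The failure probability is at most $C((\ln T)^{-1/2}+\sqrt Me^{-cM^{1/3}})$.
\end{proof}

\section{Optimality of the Margin}\label{sec:lower}
\subsection{One-Sided Estimation}
A safe strategy must never underestimate the demand, and an accurate one cannot overestimate it by much on average. We first show how well a private strategy can do both.

\begin{lemma}\label{Le:estimation}
Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $m,T\to\infty$ with $T\ln T=o(m)$, and put $\Delta^*:=\mu^{-1}\sqrt{2T\ln T/m}$. Let $\vartheta$ be uniform on the box $\mathcal B=[\bar\vartheta,\bar\vartheta+\sqrt{\Delta^*}]^T$, where $\bar\vartheta$ is arbitrary. Given $\vartheta$, let $m$ subsystems hold independent vectors $x_i\sim\mathcal N(\vartheta,I_T)$, and let any other participants hold fixed data. For every $\epsilon$-differentially private strategy and every estimate $\hat\vartheta(\mathcal O)$, the event
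\[
\Omega:=\Big\{\hat\vartheta\ge\vartheta,\ \ \frac1T\sum_t(\hat\vartheta_t-\vartheta_t)\le(1-\delta)\Delta^*\Big\}
\]
has probability tending to zero.
\end{lemma}
\begin{proof}
\emph{Step 1: factorization.} We use the product structure of interactive protocols, as in~\cite{Duchi2019,Joseph2019}. Take as reference the law of $\mathcal O$ when all $x_i=0$. By privacy, every other law of $\mathcal O$ has a density with respect to it. Grouping the conditional densities of the messages by sender, we write this density as $\prod_i\pi_i(\mathcal O,x_i)$, with $\pi_i(\cdot,0)=1$. Privacy and Fubini's theorem show that, for almost every $\mathcal O$, the function $\pi_i(\mathcal O,\cdot)$ is almost everywhere positive and its essential supremum is at most $e^\epsilon$ times its essential infimum.

Given $\vartheta$, the density of $\mathcal O$ is $p_\vartheta=\prod_i\bar\pi_i(\vartheta)$, where $\bar\pi_i(\vartheta):=\int\pi_i(\mathcal O,\vartheta+y)\varphi_T(y)\,dy$. Let $F_i(y):=\pi_i(\mathcal O,\vartheta+y)/\bar\pi_i(\vartheta)$, and let $\nu_i\in\R^T$ be the mean of the density $F_i\varphi_T$. Then $\int F_i^2\varphi_T\le e^\epsilon$, and $\|\nu_i\|\le\mu$ by Lemma~\ref{Le:mu}. The quantities $\mathcal I_t:=\sum_i\nu_{it}^2$ therefore satisfy
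\begin{equation}\label{equ:budget}
\sum_t\mathcal I_t\le m\mu^2\quad\text{almost surely}.
\end{equation}

\emph{Step 2: shifting one coordinate.} Note that $\Delta^*\to0$. Fix $\vartheta$ and $0<\Delta\le3\Delta^*/2$, and define
\[
d_{it}:=\frac{\bar\pi_i(\vartheta+\Delta{\bf e}_t)}{\bar\pi_i(\vartheta)}-1=\int F_i\,(e^{\Delta y_t-\Delta^2/2}-1)\,\varphi_T\,dy .
\]
The $T$ functions $e^{\Delta y_t-\Delta^2/2}-1-\Delta y_t$ are orthogonal in $L^2(\varphi_T)$. Each has squared norm $e^{\Delta^2}-1-\Delta^2\le\Delta^4$. Bessel's inequality, used similarly in~\cite{Acharya2023}, gives
\begin{equation}\label{equ:bessel}
\|d_i-\Delta\nu_i\|\le C\Delta^2,\qquad\|d_i\|\le C\Delta .
\end{equation}
Let $\mathcal L_{t,\Delta}:=\ln(p_{\vartheta+\Delta{\bf e}_t}/p_\vartheta)=\sum_i\ln(1+d_{it})$. Since $|\ln(1+d)-d+d^2/2|\le|d|^3$ for $|d|\le1/2$, it follows from~\eqref{equ:bessel} that
\[
\sum_t\Big|\mathcal L_{t,\Delta}+\frac{\Delta^2\mathcal I_t}2-\sum_id_{it}\Big|\le Cm\Delta^3 .
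\]
For $i\ne l$, both $(1+d_{it})p_\vartheta$ and $(1+d_{it})(1+d_{lt})p_\vartheta$ are probability densities, because they describe $\mathcal O$ when only the indicated subsystems are shifted. Thus $\EE_\vartheta d_{it}=0$ and $\EE_\vartheta d_{it}d_{lt}=0$. By the Cauchy--Schwarz inequality and~\eqref{equ:bessel}, $\sum_t\EE_\vartheta|\sum_id_{it}|\le C\Delta\sqrt{Tm}$. Since $m\Delta^2\le CT\ln T$, we conclude that
\begin{equation}\label{equ:LLR}
\frac1T\sum_t\EE_\vartheta\Big|\mathcal L_{t,\Delta}+\frac{\Delta^2\mathcal I_t}2\Big|\le C\big(\sqrt{\ln T}+\Delta^*\ln T\big).
\end{equation}
The right side is $o(\ln T)$, uniformly in $\vartheta$ and in the strategy.

\emph{Step 3: many coordinates are poorly observed.} On $\Omega$, let $\Delta_t$ be the smallest multiple of $\delta\Delta^*/2$ that strictly exceeds $\hat\vartheta_t-\vartheta_t$. By~\eqref{equ:budget}, the average over $t$ of
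\[
\frac23\cdot\frac{\Delta_t}{\Delta^*}+\frac13\cdot\frac{T\mathcal I_t}{m\mu^2}
\]
is at most $1-\delta/3$. This quantity is therefore at most $1-\delta/6$ for at least $\delta T/6$ indices. For these indices $\Delta_t\le3\Delta^*/2$, and the inequality of arithmetic and geometric means gives
\begin{equation}\label{equ:AMGM}
\frac{\Delta_t^2\mathcal I_t}2=\Big(\frac{\Delta_t}{\Delta^*}\Big)^2\frac{T\mathcal I_t}{m\mu^2}\ln T\le\Big(1-\frac\delta6\Big)\ln T .
\end{equation}
Let $\Delta$ range over the multiples of $\delta\Delta^*/2$ in $(0,3\Delta^*/2]$, of which there are at most $3/\delta$. Let $\Omega_{t,\Delta}$ be the part of $\Omega$ on which
\[
\hat\vartheta_t<\vartheta_t+\Delta,\quad\vartheta+\Delta{\bf e}_t\in\mathcal B,\quad\mathcal L_{t,\Delta}\ge-\Big(1-\frac\delta{12}\Big)\ln T .
\]
A shift leaves $\mathcal B$ with probability $O(\sqrt{\Delta^*})$. Hence~\eqref{equ:LLR}, \eqref{equ:AMGM}, and Markov's inequality give
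\begin{equation}\label{equ:many}
\sum_{t,\Delta}\PP[\Omega_{t,\Delta}]\ge\frac{\delta T}6\,\PP[\Omega]-o(T).
\end{equation}

\emph{Step 4: change of measure.} Let $\mathcal E_t$ be the event that $t$ is the only index with $\hat\vartheta_t<\vartheta_t$. The translation $(\vartheta,\mathcal O)\mapsto(\vartheta+\Delta{\bf e}_t,\mathcal O)$ maps $\Omega_{t,\Delta}$ into $\mathcal E_t$ and multiplies the joint density by at least $T^{-(1-\delta/12)}$. Therefore $\PP[\Omega_{t,\Delta}]\le T^{1-\delta/12}\,\PP[\mathcal E_t]$. The events $\mathcal E_t$ are disjoint, so the left side of~\eqref{equ:many} is at most $(3/\delta)T^{1-\delta/12}=o(T)$. Thus $\PP[\Omega]\to0$.
\end{proof}

\subsection{Lower Bound for DMPC}
\begin{theorem}\label{Th:lower}
Fix $\epsilon>0$ and $\delta\in(0,1/2]$. Let $M,T\to\infty$ with
\begin{equation}\label{equ:regime}
\ln M=o(T),\qquad T\ln T=o(M).
\end{equation}
There is a family of problems, differing only in initial states and disturbances, that satisfies Assumptions~\ref{assump:design} and~\ref{assump:energy} with $N=p=\bar J=1$, $\kappa=\delta/8$, and $E=(1+\delta/2)T$, and has the following property. For every $\epsilon$-differentially private strategy and all $h,\eta\ge0$ with
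\[
h+\eta\le(1-\delta)h^*,
\]
the infimum over the family of the probability of an $(h,\eta)$-accurate run tends to zero.
\end{theorem}
\begin{proof}
Let $\rho=\delta/2$, $M_f=\lceil\rho M\rceil$, and $m=M-M_f$. All subsystems are scalar, with $A_i=B_i=0$, $J_i=x_i^2+u_i^2$, and the single local constraint $|u_i|\le1$. The first $m$ are \emph{passive}: their load is $f_i=x_i$. The other $M_f$ are \emph{flexible}: their state is zero and their load is $f_i=u_i$. The capacity is $b=M_f/4$.

The family consists of the passive state sequences with
\[
\sum_{t=0}^{T-1}x_i(t)^2\le E\ \ \forall i,\qquad\frac{M_f}2\le\sum_{i=1}^mx_i(t)\le M_f\ \ \forall t<T .
\]
Assumption~\ref{assump:energy} holds since $T\le E$. The warm start $\hat u_i=-1$ has total load at most $0\le b-\kappa M$, so Assumption~\ref{assump:design} holds as well.

Draw the passive sequences as in Lemma~\ref{Le:estimation}, with $\bar\vartheta=3M_f/(4m)$. Since $\rho\le1/4$, we have $\vartheta_t^2\le\rho/2$ for large $M$. A Chernoff bound shows that all energy bounds hold except with probability $Me^{-c'T}\to0$, where $c'>0$ depends only on $\rho$. Except with probability $2/T$, we also have
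\begin{equation}\label{equ:sample}
\Big|\frac1m\sum_{i=1}^mx_i(t)-\vartheta_t\Big|\le\iota:=2\sqrt{\frac{\ln T}m}\quad\text{for all }t .
\end{equation}
On these events the problem belongs to the family. Moreover, the excess demand $y_t:=\sum_{i\le m}x_i(t)-b$ equals $(1/2+o(1))M_f$, uniformly in $t$.

Consider an accurate run on these events, and let $r_t:=-\sum_{i>m}u_i(t)-y_t$ be the unused capacity. Feasibility means $r_t\ge0$. Since $h\le h^*=o(M)$, the optimum of $\mathcal P_h$ divides the reduction $y_t+h$ equally among the flexible subsystems. By the Cauchy--Schwarz inequality, the cost of the run at time $t$ minus $V_h(x(t))$ is at least
\[
\frac{(y_t+r_t)^2-(y_t+h)^2}{M_f}\ge(1-o(1))r_t-(1+o(1))h .
\]
It follows that $T^{-1}\sum_tr_t\le(1+o(1))(1-\delta)h^*$.

The flexible subsystems hold fixed data. Given $\mathcal O$, their inputs are independent of the passive data, by the factorization in the proof of Lemma~\ref{Le:estimation}. We may therefore append these inputs to $\mathcal O$ without affecting the privacy of the passive subsystems. Define
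\[
\hat\vartheta_t:=\frac1m\Big(b-\sum_{i>m}u_i(t)\Big)+\iota .
\]
By~\eqref{equ:sample}, $0\le\hat\vartheta_t-\vartheta_t\le r_t/m+2\iota$. Furthermore, $\iota=o(\Delta^*)$ and
\[
\frac{(1-\delta)h^*}{m\Delta^*}\to(1-\delta)\sqrt{\frac{1+\rho}{1-\rho}}\le\sqrt{1-\delta}<1-\frac\delta2 .
\]
For large $M$, the run thus lies in the event $\Omega$ of Lemma~\ref{Le:estimation} with $\delta/2$ in place of $\delta$. That event has probability tending to zero. Hence the average probability of an accurate run over the family tends to zero, and so does the infimum.
\end{proof}

On the same family, Corollary~\ref{Cor:upper} attains $h+\eta=(1+o(1))h^*$ with probability tending to one. Since $\delta$ can be arbitrarily small, the constant in~\eqref{equ:hstar} is the best possible worst-case constant in the regime~\eqref{equ:regime}. Other values of $E$ are obtained by multiplying the loads, the capacity, and the costs by a common factor. The lemma also shows that the noise level in Theorem~\ref{Th:gauss} is a sharp threshold.

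\begin{corollary}\label{Cor:threshold}
Fix $\epsilon,\sigma_0>0$. For inputs of energy at most $1$, consider the Gaussian sums $\sum_iq_i^k+\sigma_0\sqrt M\xi^k$, where the $\xi^k$ are independent standard normal variables.
1) If $\sigma_0>1/\mu$, a causal $\epsilon$-differentially private strategy reproduces their law within total variation distance $O(M^{-1/2})$, uniformly over all loops closed through the sums.
2) If $\sigma_0<1/\mu$ and the number of rounds $T$ satisfies~\eqref{equ:regime}, then for every $\epsilon$-differentially private strategy the worst-case distance tends to $1$, even for inputs known in advance.
\end{corollary}
\begin{proof}
For the first statement, take $\theta=1/(\sigma_0\mu)$, feed $\theta q_i^k$ to Algorithm~\ref{algo:noise}, output $\sigma_0s^k$, and apply Theorems~\ref{Th:gauss} and~\ref{Th:privacy}.

For the second, choose $\rho>0$ with $\sigma_0\mu\sqrt{1+\rho}<1$, and put $E=(1+\rho)T$. Draw $x_i$ as in Lemma~\ref{Le:estimation} with $m=M$ and $\bar\vartheta=0$. Let $q_i=x_i/\sqrt E$, replaced by $0$ if its norm exceeds $1$. With probability tending to one, no replacement occurs. From an output $\hat s\in\R^T$, form
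\[
\hat\vartheta_t=\frac{\sqrt E}M\hat s_t+\varsigma\sqrt{2\ln T},\qquad\varsigma^2:=\frac{\sigma_0^2E+1}M .
\]
For the Gaussian sums without replacement, the errors $\hat\vartheta_t-\vartheta_t$ are independent $\mathcal N(\varsigma\sqrt{2\ln T},\varsigma^2)$ variables. We have $T\Phi(-\sqrt{2\ln T})\to0$ and $\varsigma\sqrt{2\ln T}/\Delta^*\to\sigma_0\mu\sqrt{1+\rho}<1$. Hence $\Omega$ has probability tending to one when $\delta$ is small. For a private strategy its probability tends to zero, so the distance averaged over the inputs tends to $1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
This paper quantified the capacity that DMPC gives up when one pure privacy budget must cover the whole closed loop. With strictly feasible warm starts and load energy at most $E$, a margin of $(1+o(1))\sqrt{2ME\ln T}/\mu(\epsilon)$ suffices with high probability. For $\ln M\ll T\ll M/\ln M$, no interactive strategy without shared secrets improves its leading constant in the worst case. The upper bound rests on a purely private mechanism whose sums behave like Gaussian sums under feedback. The exact margin for longer operation with intermittent loads remains open. So do instance-dependent lower bounds, and the extension of Theorem~\ref{Th:gauss} to networks that use neighborhood averages in place of exact sums.

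\end{document}
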